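# PRODUCTS OF LINEAR TOPOLOGIES HAVING THE SEPARATION PROPERTY, AND THE CLASSIFICATION OF CONVEX EXTREMUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

## Abstract

A real topological vector space has the separation property if all its closed convex sets are weakly closed. It is shown that the product of two complete spaces having this property may lack even the Hahn–Banach extension property. Consequently Kortanek's classification of dual convex programs into 11 states is false in the generality in which it was stated. It remains false when the decision space and the perturbation space are one and the same complete space having the separation property.

For a class of explicit Orlicz topologies, a growth condition determines exactly which finite products have the separation property and when the classification holds. Every quasi-normed space is a quotient of a closed subspace of a product of two of these spaces.

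For families of at most continuum many spaces, all possible patterns of finite products having the separation property are determined. The only restriction is that the property passes to subproducts. In particular, for each $n\ge1$ there is a complete space $X$ of countable dimension such that $X^n$ has the separation property while $X^{n+1}$ has a proper closed weakly dense subspace.

## 1. Introduction

This paper studies which hypotheses on the underlying spaces support the classification of a convex extremum problem (P) and its dual (P\*). Two spaces are involved, a space $E$ of decisions and a space $F$ of perturbations. Building on Duffin [4] and Ben-Israel–Charnes–Kortanek [1], Kortanek [10] states that only 11 of 49 conceivable duality states occur, and only 11 of 121 when the homogenized problems are included.

A distinctive feature of [10] is that local convexity is not assumed. Its section 2 asks that $E$ and $F$ have the Hahn–Banach extension property (HBEP): every continuous linear functional on a closed subspace has a continuous linear extension to the whole space. Its abstract names the separation property (SP), which we understand in the stronger sense that every closed convex set is weakly closed.

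Either hypothesis is imposed on $E$ and $F$ one at a time, whereas the function defining (P) lives on $F\times E$. We are therefore led to ask whether the product of two spaces having SP again has SP, or at least HBEP.

The examples cited in [10] suggest that it does. Gregory and Shapiro [5] showed that whenever the weak and Mackey topologies of a dual pair differ, a nonconvex linear topology lies between them. Such a topology has SP, and so does its product with any space having SP (Proposition 1 below).

The closest earlier work known to us concerns HBEP in metrizable spaces. Such a space is locally convex if it has HBEP and is either isomorphic to its square (Ribe [13]) or complete (Kalton [7]). Kalton [8, Theorem 1.3] later constructed an incomplete quasi-normed space $Y_0$ which has HBEP and is not locally convex. By [8, Theorem 1.2] its square lacks HBEP. This does not answer our question, because $Y_0$ itself lacks SP. Indeed, its completion contains a vector $e\ne0$ annihilated by all continuous linear functionals, and a sequence in $Y_0$ converging rapidly enough to $e$ is weakly null while its convex hull stays away from $0$.

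The answer to the question is negative, even for complete spaces. The consequences for the classification are collected in Table 0.

| Hypothesis | Classification | Reference |
|---|---|---|
| $F\times E$ has SP | holds | Proposition 2 |
| One space has SP, the other has a topology between weak and Mackey | holds | Propositions 1, 2 |
| $F$, $E$ are complete and all finite powers of each have SP | can fail | Corollary 1 |
| $F=E$ is complete, has countable dimension and has SP | can fail | Corollary 2 |

*Table 0*

Three theorems are proved. The first gives an exact criterion for a product of certain Orlicz spaces to have SP. It also shows that the classification holds over some spaces whose topology is not coarser than any locally convex topology, and so reaches beyond the spaces of [5]. The second shows that products of two such spaces contain all quasi-normed spaces as quotients of closed subspaces. The third uses a different construction to prescribe exactly which finite products of a family of spaces have SP, subject only to heredity. All results are obtained in ZFC.

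We begin by relating products to duality states.

## 2. Separation Properties and Duality States

All topological vector spaces are real and Hausdorff. The continuous and algebraic duals of $X$ are denoted by $X^*$ and $X^\#$. The space of finitely supported families in $X$ indexed by $L$ is $X^{(L)}$. Dimension means algebraic dimension, and $\mathfrak c$ is the cardinality of the continuum.

SP implies HBEP, as one sees by separating a point from the kernel of the functional to be extended. Both properties pass to closed subspaces. A space having HBEP has no proper closed weakly dense subspace.

To verify SP for a linear topology $\tau$, we shall find a coarser locally convex topology $\lambda$ such that

$$\text{every convex set missing a }\tau\text{-neighborhood of }0\text{ misses a }\lambda\text{-neighborhood of }0.\tag{1}$$

By translation, (1) says that $\tau$ and $\lambda$ have the same closed convex sets. They then have the same closed hyperplanes, hence the same dual, and $\tau$ has SP.

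**PROPOSITION 1.** *Suppose that $X$ has SP and that the topology of $Y$ lies between the weak and Mackey topologies of a dual pair $\langle Y,Y^*\rangle$. Then $X\times Y$ has SP.*

*Proof.* Let a convex set $C$ miss a neighborhood $U\times V$ of $0$. Choose a convex Mackey neighborhood $V_0\subset V$ of $0$. The projection of $C\cap(X\times V_0)$ on $X$ is convex and misses $U$, so it misses a weak neighborhood $W$ of $0$. Thus $C$ misses $W\times V_0$. This is a neighborhood of $0$ for a locally convex topology with dual $X^*\times Y^*$, so $0$ is not in the weak closure of $C$. QED.

Now let $g$ be a closed proper convex function on $F\times E$, with conjugate $g^*$ and recession function $g0^+$. Give $E^*$ and $F^*$ their weak\* topologies. The programs of [10], which follow Rockafellar [14], are:

*Program* (P). Seek $\inf g(0,x)$ subject to $x\in E$.

*Program* (P\*). Seek $\sup\,[-g^*(-u^*,0)]$ subject to $u^*\in F^*$.

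Program (P) is CONS (consistent) if $g(0,x)<\infty$ for some $x$, and is then BD (bounded) if its infimum is finite. It is HINC if no $x$ satisfies $(g0^+)(0,x)\le-1$. Program (P\*) is SINC (strongly inconsistent) if $0$ is not in the closure of

$$\{x^*:\ g^*(u^*,x^*)<\infty\text{ for some }u^*\}.\tag{2}$$

The remaining states are defined in sections 2 and 4 of [10]. We need only the fact that the states of (P) and of its positive homogeneous derivant involve the topology solely through closures of convex subsets of $F$ and $F\times\mathbb R$.

We say that *the classification holds over* $(F,E)$ if, for every such $g$, the conjugate is proper and the pair (P), (P\*) is in one of the 11 states permitted by Theorems 7 and 11 of [10]. We use those theorems only for locally convex spaces, where the conjugate duality on which they rest is available. They forbid (P\*) to be SINC when (P) is CONS and BD.

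**PROPOSITION 2.**

(a) *If $F\times E$ has SP, the classification holds over $(F,E)$.*

(b) *Suppose that $E\ne\{0\}$ has HBEP and $F\times E$ does not. Then there is a closed proper convex $g$, with proper conjugate, for which (P) is CONS, BD and HINC while (P\*) is SINC. Hence the classification fails over $(F,E)$.*

*Proof.* (a) The sublevel sets of $g$ are weakly closed, so $g$ is closed for the weak topologies. By Proposition 1, $F\times\mathbb R$ has SP, as does $F$. Replacing the topologies of $F$ and $E$ by their weak topologies therefore changes neither the state of (P) nor Program (P\*). The locally convex case applies.

(b) Since $E^*\ne\{0\}$, we may write $E=E_0\times\mathbb R$, with last coordinate $t$. Then $F\times E_0$ lacks HBEP. For otherwise, given a continuous functional on a closed subspace of $F\times E$, we could subtract a member of $(F\times E)^*$ to make it vanish where $t=0$. The remainder would be a multiple of $t$, so $F\times E$ would have HBEP.

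Choose a closed subspace $L\subset F\times E_0$ and a continuous linear functional $s$ on $L$ having no continuous linear extension. Since $E_0$ has HBEP, we may subtract a member of $E_0^*$ and assume that $s(0,x)=0$ whenever $(0,x)\in L$. Define

$$g(u,x,t)=\begin{cases}t&\text{if }(u,x)\in L\text{ and }t=s(u,x),\\ +\infty&\text{otherwise.}\end{cases}\tag{3}$$

The graph of $s$ is a closed subspace, so $g$ is closed, proper and convex, and $g0^+=g$. At $u=0$ the only finite value of $g$ is $0$, and it is attained. Thus (P) is CONS, BD and HINC. On the other hand,

$$g^*(u^*,x^*,t^*)=\sup_{(u,x)\in L}\{\langle u,u^*\rangle+\langle x,x^*\rangle+(t^*-1)s(u,x)\}.$$

This is finite only when the linear expression in braces vanishes on $L$. Since $s$ has no continuous extension, that forces $t^*=1$. Also $g^*(0,0,1)=0$. Hence $g^*$ is proper, and the set (2) lies in the closed hyperplane $t^*=1$. QED.

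*Remark.* If $E$ and $F$ have SP, the proof of (a) still applies to the linear programs of [10, Example 1], whose constraints are $Ax=b$, $x\in C$. There $A$ is weakly continuous and $C$ is weakly closed, so $g$ is weakly closed. The product becomes essential in passing from these programs to general convex bifunctions.

## 3. Products of Orlicz Topologies

### 3.1 The Spaces $X_\Phi$

Fix an uncountable set $I$, and let $e_i$ be the unit vectors of $\mathbb R^{(I)}$. A *box* is a set

$$W(A,\delta)=\{x\in\mathbb R^{(I)}:\ |x_i|<\delta_i\text{ for all }i\in A\},\tag{4}$$

where $A\subset I$ is countable and each $\delta_i>0$. The boxes form a neighborhood base at $0$ for a locally convex topology $\lambda$.

An *Orlicz function* here means a nondecreasing $\Phi:[0,\infty)\to[0,\infty)$ which vanishes exactly at $0$ and is continuous at $0$. Convexity is not required. For $\varepsilon>0$ put

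$$B_\Phi(\varepsilon)=\Big\{x\in\mathbb R^{(I)}:\ \sum_i\Phi(|x_i|/\varepsilon)<\varepsilon\Big\}.\tag{5}$$

These sets are balanced and absorbing, and they increase with $\varepsilon$. The inequality $\Phi(a+b)\le\Phi(2a)+\Phi(2b)$ gives $B_\Phi(\varepsilon/2)+B_\Phi(\varepsilon/2)\subset B_\Phi(\varepsilon)$. Let $X_\Phi$ be $\mathbb R^{(I)}$ with the linear topology having the sets $W(A,\delta)\cap B_\Phi(\varepsilon)$ as a neighborhood base at $0$.

**PROPOSITION 3.** *The space $X_\Phi$ is complete. If $\limsup_{t\downarrow0}\Phi(t)/t=\infty$, then no locally convex topology on $\mathbb R^{(I)}$ is finer than that of $X_\Phi$.*

*Proof.* A Cauchy net $(x^\gamma)$ converges coordinatewise to some $x\in\mathbb R^I$. For each box we eventually have $|x_i^\gamma-x_i|\le\delta_i$ for all $i\in A$. If $x$ had infinite support, we could take a countably infinite $A$ inside that support and $\delta_i=|x_i|/2$. This would contradict the finite support of $x^\gamma$. Hence $x\in\mathbb R^{(I)}$ and $x^\gamma\to x$ for $\lambda$.

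Suppose that $x^\gamma-x^{\gamma'}\in B_\Phi(\varepsilon/2)$ for $\gamma,\gamma'\ge\gamma_0$, and fix $\gamma\ge\gamma_0$. Since $x^\gamma-x$ has finite support, for large $\gamma'$ we have $|x_i^\gamma-x_i|\le2|x_i^\gamma-x_i^{\gamma'}|$ for all $i$. Thus $x^\gamma-x\in B_\Phi(\varepsilon)$, which proves completeness.

Next let $U$ be convex and absorbing. Since $I$ is uncountable, there is $\delta>0$ such that $\delta e_i\in U$ for infinitely many $i$. Given $0<t\le\delta$, let $x\in U$ be the average of $\nu=\lfloor\delta/t\rfloor$ of these vectors. Then

$$\sum_i\Phi(|x_i|)=\nu\,\Phi(\delta/\nu)\ge\frac{\delta}{2}\,\frac{\Phi(t)}t.$$

Under the stated hypothesis this exceeds $1$ for some $t$. Hence $B_\Phi(1)$ contains no convex absorbing set. QED.

### 3.2 An Exact Criterion for Products

The relevant growth condition is

$$\liminf_{t\downarrow0}\ \Phi(t)/t=0.\tag{6}$$

Its counterpart at infinity is the classical condition for an Orlicz function space to have trivial dual; see [15]. We combine the averaging idea used there with a form of the standard $\Delta$-system argument.

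**THEOREM 1.** *Let $\Phi_1,\dots,\Phi_k$ be Orlicz functions, each satisfying (6), and put $X=X_{\Phi_1}\times\dots\times X_{\Phi_k}$. The following are equivalent.*

(a) *$X$ has SP.*

(b) *$X$ has HBEP.*

(c) *The sum $\Theta=\Phi_1+\dots+\Phi_k$ satisfies (6).*

*In particular, if $\Phi$ satisfies (6), every finite power of $X_\Phi$ has SP.*

*Proof.* We know that (a) implies (b).

*(c) implies (a).* Regard a point of $X$ as a finitely supported family of vectors $x_i\in\mathbb R^k$, and read $|x_i|$ in (4) and (5) as the maximum norm. The boxes then form a base at $0$ for the product of $k$ copies of $\lambda$. We verify (1) for this locally convex topology.

Every neighborhood of $0$ in $X$ contains a set $W\cap B_\Theta(\varepsilon)$ with $W$ a box. If a convex set meets every box, so does its intersection with $W$. It therefore suffices to prove that *a convex set $C$ which meets every box meets $B_\Theta(\varepsilon)$.*

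A *shape* is a triple $\sigma=(K,r,m)$, where $K\subset I$ is finite, $r=(r_i)_{i\in K}$ is a family of positive rationals, and $m$ is a positive integer. The *tail* of $x$ relative to $\sigma$ is the set $\operatorname{supp}x\setminus K$. We say that $x$ has shape $\sigma$ if

- $|x_i|<r_i$ for $i\in K$;
- its tail has at most $m$ elements, and $|x_i|\le m$ on the tail.

Call $\sigma$ *rich* if $C$ contains an infinite sequence of points of shape $\sigma$ with pairwise disjoint tails. Repetitions are allowed, so a single such point with empty tail makes $\sigma$ rich.

If $\sigma$ is not rich, the tails of the points of $C$ of shape $\sigma$ are nonempty, and a maximal disjoint family of them is finite. The union $H(\sigma)$ of such a family is a finite set meeting all these tails.

Only countably many shapes have $K$ inside a given countable set. By adjoining the sets $H(\sigma)$ in countably many rounds, we obtain a countable $A\subset I$ such that

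$$H(\sigma)\subset A\quad\text{whenever }\sigma=(K,r,m)\text{ is not rich and }K\subset A.\tag{7}$$

Choose positive rationals $\delta_i$, $i\in A$, with $\sum_{i\in A}\Theta(\delta_i/\varepsilon)<\varepsilon/2$, and choose $x\in C\cap W(A,\delta)$. Put $K=A\cap\operatorname{supp}x$. For $m$ large enough, $x$ has shape $\sigma=(K,\delta|_K,m)$. Its tail misses $A$, so $\sigma$ is rich by (7).

By (c) there is $t$ with $0<t\le m/\varepsilon$ and $\Theta(t)/t<\varepsilon^2/(4m^2)$. Put $\nu=\lceil m/(\varepsilon t)\rceil$, so that $\nu\le2m/(\varepsilon t)$. Let $y\in C$ be the average of $\nu$ points of $C$ of shape $\sigma$ with disjoint tails. Then $|y_i|<\delta_i$ on $K$. Outside $K$ there are at most $\nu m$ nonzero coordinates, each of norm at most $m/\nu\le\varepsilon t$. Hence

$$\sum_i\Theta(|y_i|/\varepsilon)<\frac\varepsilon2+\nu m\,\Theta(t)\le\frac\varepsilon2+\frac{2m^2}{\varepsilon}\,\frac{\Theta(t)}t<\varepsilon .$$

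Thus $y\in C\cap B_\Theta(\varepsilon)$, proving (a).

*(b) implies (c).* The preceding argument with $k=1$ shows that each $X_{\Phi_j}$ has the same dual as $\lambda$. A continuous linear functional on $X_{\Phi_j}$ is therefore bounded on a box, and so vanishes at all but countably many $e_i$.

Suppose that (c) fails. Then $\Theta(t)\ge ct$ for $0\le t\le t_0$, where $c,t_0>0$. On the closed diagonal of $X$ define

$$s(x,\dots,x)=\sum_ix_i\qquad(x\in\mathbb R^{(I)}).$$

Let $k\varepsilon<\Theta(t_0)$, and let $x\in B_{\Phi_j}(\varepsilon)$ for every $j$. Then $\sum_i\Theta(|x_i|/\varepsilon)<k\varepsilon$. It follows that $|x_i|/\varepsilon<t_0$ for every $i$, and hence that $\sum_i|x_i|\le k\varepsilon^2/c$. Thus $s$ is continuous. But $s(e_i,\dots,e_i)=1$ for every $i\in I$, so $s$ has no continuous linear extension to $X$. QED.

*Example 1.* Fix $0<p<1$. Put $t_0=1$ and $t_{n+1}=(t_n/(n+2))^{1/p}$, and define

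$$\Phi(t)=\begin{cases}t_{n+1}^p&\text{if }t_{n+1}<t\le t_n\text{ with }n\text{ odd},\\ t^p&\text{otherwise.}\end{cases}$$

Define $\Psi$ in the same way with $n$ even. Both are Orlicz functions. The ratio $\Phi(t_n)/t_n$ is $1/(n+2)$ for odd $n$ and $t_n^{p-1}$ for even $n$, and for $\Psi$ the parities are reversed. Thus both functions satisfy (6) and the hypothesis of Proposition 3. However,

$$t^p\le\Phi(t)+\Psi(t)\le2t^p.\tag{8}$$

Hence $X_\Phi$ and $X_\Psi$ are complete spaces having SP, and $X_\Phi\times X_\Psi$ lacks HBEP.

Theorem 1 and Proposition 2 give the following result.

**COROLLARY 1.** *Let $\Phi$ and $\Psi$ be Orlicz functions satisfying (6). The classification holds over $(X_\Phi,X_\Psi)$ if and only if $\Phi+\Psi$ satisfies (6). In Example 1 it holds over $(X_\Phi,X_\Phi)$ and $(X_\Psi,X_\Psi)$, and fails over $(X_\Phi,X_\Psi)$.*

### 3.3 Quotients of the Diagonal

**THEOREM 2.** *For every quasi-normed space $Q$ there are complete spaces $F$ and $E$, all finite powers of each having SP, such that $Q$ is isomorphic to a quotient of a closed subspace of $F\times E$.*

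*Proof.* By the Aoki–Rolewicz theorem [15], we may choose the quasi-norm so that $\|y+z\|^p\le\|y\|^p+\|z\|^p$ for some $0<p<1$. Let $(z_i)_{i\in I}$ list the closed unit ball of $Q$, each point being listed uncountably often. Take $F=X_\Phi$ and $E=X_\Psi$ from Example 1, with this $I$ and this $p$.

By (8), the diagonal of $F\times E$ is $\mathbb R^{(I)}$ with the neighborhood base

$$\Big\{x\in W(A,\delta):\ \sum_i|x_i|^p\le\eta^p\Big\},\qquad\eta>0.\tag{9}$$

The surjection $Tx=\sum_ix_iz_i$ is continuous because $\|Tx\|^p\le\sum_i|x_i|^p$. The set (9) contains $\eta e_i$ for every $i\notin A$, so its image contains the ball of radius $\eta$. Thus $T$ is open. QED.

## 4. Determining the Permissible Patterns of Products

The spaces of Example 1 retain SP in all finite powers. We now construct spaces for which powers, as well as mixed products, can be controlled.

Let $J$ be a nonempty set. An *exponent* is a finitely supported family $n=(n_j)_{j\in J}$ of nonnegative integers. Call a set $D$ of exponents *hereditary* if it contains all unit vectors and contains $m$ whenever $m\le n$ coordinatewise for some $n\in D$.

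If spaces $X_j$ have SP, the exponents $n$ for which $\prod_jX_j^{n_j}$ has SP form a hereditary set. The next theorem is the converse.

**THEOREM 3.** *Let $|J|\le\mathfrak c$ and let $D$ be a hereditary set of exponents. There are complete topological vector spaces $X_j$, $j\in J$, of countable dimension, such that:*

(a) *if $n\in D$, then $\prod_jX_j^{n_j}$ has SP;*

(b) *if $n\notin D$, then $\prod_jX_j^{n_j}$ has a proper closed weakly dense subspace, and hence lacks HBEP.*

We start from a space with trivial dual and adjoin one separating functional for each closed convex set that must be separated. These functionals are chosen independently enough that their linear combinations cannot annihilate the subspaces in (b).

### 4.1 Selecting the Separating Functionals

Let $Z$ be the space of dyadic step functions on $[0,1)$, and put $\rho(z)=\int_0^1|z|^{1/2}$. For a countable set $L$, extend $\rho$ to $Z^{(L)}$ by $\rho(x)=\sum_l\rho(x_l)$. This gives a separable metric linear space of countable dimension. We need two facts.

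**(Z1)** *The function $\rho$ is continuous for the finest locally convex topology on $Z^{(L)}$. Hence every $\rho$-closed convex set is an intersection of half-spaces $\{f\ge\beta\}$ with $f$ linear, though not necessarily $\rho$-continuous.*

Indeed, let $b_1,b_2,\dots$ be a basis and choose $\delta_i>0$ with $\rho(\delta_ib_i)<2^{-i}\varepsilon$. The finite sums $\sum a_ib_i$ with $|a_i|\le\delta_i$ form an absolutely convex absorbing subset of $\{\rho<\varepsilon\}$.

**(Z2)** *Every subspace of finite codimension in $Z$ is dense.*

This is the usual argument for $L_{1/2}$. Each $z$ is the average of the $2^r$ functions $2^rz1_\Delta$, where $\Delta$ runs through the dyadic intervals of length $2^{-r}$. Each of these has $\rho\le2^{-r/2}\sup|z|^{1/2}$. A continuous linear functional is therefore bounded on $Z$, hence zero, and (Z2) follows.

A linear functional $f$ on $Z^{(L)}$ is a family $(f_l)_{l\in L}$ of members of $Z^\#$, called its *entries*. Let $N(f)\subset Z^\#$ be the span of the entries.

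**PROPOSITION 4.** *Let $C\subset Z^{(L)}$ be a nonempty $\rho$-closed convex set with $0\notin C$. Let $N\subset Z^\#$ be a subspace of dimension less than $\mathfrak c$. Then there is a linear functional $f$ such that $f\ge1$ on $C$ and $N(f)\cap N=\{0\}$.*

The proof is given in Appendix 1.

Write $\mathbb N=\{1,2,\dots\}$, and put $Y=Z^{(\mathbb N)}$ and $X=Y^{(\mathbb N)}$. A point $x\in X$ has *levels* $x_k=(x_{k,l})_{l\in\mathbb N}\in Y$. Likewise a linear functional $f$ on $X$ has levels $f_k\in Y^\#$. For an exponent $n$, let $X^n$ be the product of copies of $X$ indexed by the finitely many pairs $(j,r)$ with $1\le r\le n_j$. This is again a space of the form $Z^{(L)}$.

Consider all pairs $(n,C)$, where $n\in D$ and $C\subset X^n$ is nonempty, convex and $\rho$-closed, with $0\notin C$. There are at most $\mathfrak c$ such pairs, since a separable metric space has at most $\mathfrak c$ closed sets. List them as $(n(\alpha),C_\alpha)$, $\alpha<\mathfrak c$.

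By transfinite recursion choose linear functionals $f^\alpha$ on $X^{n(\alpha)}$ such that, with $N_\alpha=N(f^\alpha)$,

$$f^\alpha\ge1\text{ on }C_\alpha,\qquad N_\alpha\cap\sum_{\beta<\alpha}N_\beta=\{0\}.\tag{10}$$

Proposition 4 applies at each stage, because the sum in (10) has dimension at most $\max(|\alpha|,\aleph_0)<\mathfrak c$. The sum of all the $N_\alpha$ is then direct.

Let $f^{\alpha,j,r}\in X^\#$ be the components of $f^\alpha$, and define subspaces of $Y^\#$ by

$$V_{\alpha,j,k}=\operatorname{span}\{f_k^{\alpha,j,r}:\ 1\le r\le n_j(\alpha)\},\qquad H_{j,k}=\sum_{\alpha<\mathfrak c}V_{\alpha,j,k}.$$

By construction,

$$\dim V_{\alpha,j,k}\le n_j(\alpha),\quad\text{and all entries of members of }V_{\alpha,j,k}\text{ lie in }N_\alpha.\tag{11}$$

Each $H_{j,k}$ separates the points of $Y$. To see this, given $y\ne0$, let $x$ have level $k$ equal to $y$ and all other levels zero. The list contains the pair consisting of the $j$-th unit vector and $C=\{x\}$, and (10) supplies a member of $H_{j,k}$ which is nonzero at $y$.

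### 4.2 The Spaces $X_j$

Let $\lambda_j$ be the locally convex topology on $X$ generated by all seminorms of the following two kinds:

$$x\mapsto q(x_k),\qquad k\in\mathbb N,\quad q\text{ any seminorm on }Y;\tag{12}$$

$$x\mapsto\sum_k|h_k(x_k)|,\qquad h_k\in H_{j,k}\text{ for each }k.\tag{13}$$

Let $X_j$ be $X$ with the supremum of $\lambda_j$ and the $\rho$-topology. The use of infinitely many levels to secure completeness is adapted from Dierolf's representation of topological vector spaces as quotients of complete ones [3].

*Proof of Theorem 3.*

*Completeness.* Let $(x^\gamma)$ be a Cauchy net in $X_j$. The finest locally convex topology on $Y$ is complete. By (12), each level $x_k^\gamma$ converges in that topology to some $x_k\in Y$. Put $x=(x_k)\in Y^{\mathbb N}$.

Let $\pi$ be $\rho$ or one of the seminorms (12), (13), extended to $Y^{\mathbb N}$ by the same formula. It is a sum of nonnegative continuous functions of single levels; for $\rho$ this uses (Z1). Hence $\pi$ is lower semicontinuous under levelwise convergence, and the Cauchy condition gives

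$$\pi(x^\gamma-x)\to0.\tag{14}$$

Choose $h_k\in H_{j,k}$ with $h_k(x_k)=1$ whenever $x_k\ne0$. If infinitely many $x_k$ were nonzero, the corresponding sum (13) would be infinite at every $x^\gamma-x$, contrary to (14). Thus $x\in X$, and (14) says that $x^\gamma\to x$ in $X_j$.

*Proof of (a).* Let $n\in D$, and let $\lambda$ be the product of the topologies $\lambda_j$ on $X^n$. The topology of $\prod_jX_j^{n_j}$ is the supremum of $\lambda$ and the $\rho$-topology. We verify (1).

Suppose that a convex set $C$ misses $W\cap\{\rho<\varepsilon\}$, where $W$ is a convex $\lambda$-neighborhood of $0$. We may assume that $C\cap W$ is nonempty. Its $\rho$-closure is convex and does not contain $0$, so it equals some $C_\alpha$ with $n(\alpha)=n$. The functional $f^\alpha$ is $\lambda$-continuous by (13). By (10), $C$ misses the $\lambda$-neighborhood $W\cap\{f^\alpha<1\}$. This proves (1), and hence (a).

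*The dual of $X_j$.* Since $D$ contains the unit vectors, the last argument shows that every $f\in X_j^*$ is $\lambda_j$-continuous. Thus $|f|$ is dominated by a finite sum of seminorms (12) and (13). If a level $k$ occurs in none of these seminorms of kind (12), then $f_k$ vanishes on the common kernel of finitely many members of $H_{j,k}$, and so lies in their span. Therefore

$$f\in X_j^*\quad\Longrightarrow\quad f_k\in H_{j,k}\text{ for all sufficiently large }k.\tag{15}$$

*Proof of (b).* Let $n\notin D$; in particular $n\ne0$. Write $x^{j,r}$ for the components of $x\in X^n$, and define $T:X^n\to Z$ by

$$Tx=\sum_j\ \sum_{r=1}^{n_j}\ \sum_k x^{j,r}_{k,r}.\tag{16}$$

This map is surjective and satisfies $\rho(Tx)\le\rho(x)$. Hence $M=\ker T$ is a proper closed subspace of $\prod_jX_j^{n_j}$. Any linear functional vanishing on $M$ has the form $h\circ T$ with $h\in Z^\#$. Suppose that $h\circ T$ is continuous. We must show that $h=0$.

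For $w\in Z^\#$ let $w^{[r]}\in Y^\#$ be the functional $y\mapsto w(y_r)$. Every level of the $(j,r)$ component of $h\circ T$ equals $h^{[r]}$. By (15), there is a single $k$ such that $h^{[r]}\in H_{j,k}$ for all pairs $(j,r)$ with $1\le r\le n_j$. For each such pair write

$$h^{[r]}=\sum_\alpha v_\alpha^{j,r},\qquad v_\alpha^{j,r}\in V_{\alpha,j,k},\tag{17}$$

the sum being finite.

Compare entries in (17), using (11) and the directness of the sum of the $N_\alpha$. The $r$-th entry shows that $h$ belongs to that sum. Write $h=\sum_\alpha h_\alpha$ for its unique decomposition. Then the $r$-th entry of $v_\alpha^{j,r}$ is $h_\alpha$, and all its other entries are zero. Consequently

$$h_\alpha^{[r]}\in V_{\alpha,j,k}\qquad\text{for all }\alpha,\text{ all }j,\text{ and }1\le r\le n_j.$$

Suppose that $h_\alpha\ne0$ for some $\alpha$. The functionals $h_\alpha^{[1]},h_\alpha^{[2]},\dots$ are then linearly independent, so (11) gives

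$$n_j\le\dim V_{\alpha,j,k}\le n_j(\alpha)\qquad\text{for every }j.$$

Since $n(\alpha)\in D$ and $D$ is hereditary, this implies $n\in D$, a contradiction. Thus $h=0$, and $M$ is weakly dense. This completes the proof of Theorem 3.

## 5. Consequences for Classification and for Compatible Topologies

Take $J$ to be a single point and $D=\{0,1,\dots,n\}$. Theorem 3 and Proposition 2 give the following result. Its first assertion parallels Przymusiński's examples concerning normality of finite powers [12].

**COROLLARY 2.** *For every $n\ge1$ there is a complete space $X$ of countable dimension such that $X^n$ has SP and $X^{n+1}$ has a proper closed weakly dense subspace. For $1\le r,s\le n$, the classification holds over $(X^r,X^s)$ if and only if $r+s\le n$.*

For $n=1$ we obtain one complete space $E=F=X$, having SP, over which the function (3) produces a forbidden duality state. This contradicts Theorems 7 and 11 of [10] in their stated generality. It also contradicts Theorem 3 of [10], according to which (P\*) is asymptotically consistent whenever (P) is HINC. Proposition 2(a) repairs the classification by imposing SP on $F\times E$.

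The same space shows that the Mackey–Arens theorem has no analogue for topologies having SP. The existence of finest compatible topologies in classes of nonconvex spaces is discussed by Kąkol [6].

**COROLLARY 3.** *There is a dual pair with two compatible linear topologies having SP such that no compatible linear topology finer than both has HBEP. In particular, this pair has no finest compatible topology having SP.*

*Proof.* Let $(X,\tau)$ be the space of Corollary 2 with $n=1$, and let $\lambda$ be its locally convex topology from section 4.2. The topologies $\tau\times\lambda$ and $\lambda\times\tau$ on $X\times X$ both have dual $X^*\times X^*$, and both have SP by Proposition 1. A topology finer than both is finer than $\tau\times\tau$, so the kernel of (16), taken with exponent $2$, is closed in it. If that topology is compatible with the pairing, this proper closed subspace is weakly dense. QED.

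By Proposition 1, a topology between the weak and Mackey topologies preserves SP under multiplication by every space having SP. We do not know whether these are the only topologies which do so.

## Appendix 1

### Proof of the Selection Proposition

We use the following theorem of Mycielski [11]; see also [9, Theorem 19.1].

*Let $S$ be a nonempty Polish space without isolated points, and let $G_i\subset S^{r_i}$ be countably many dense open sets. There is a Cantor set $P\subset S$ such that, for every $i$, every $r_i$-tuple of distinct points of $P$ belongs to $G_i$.*

With $C$ as in Proposition 4, put

$$S=\{f\in(Z^{(L)})^\#:\ f\ge1\text{ on }C\}.$$

This set is convex, and it is nonempty by (Z1). In the topology of pointwise convergence it is a closed subset of a copy of $\mathbb R^{\mathbb N}$, hence Polish. It has no isolated points, because $tS\subset S$ for $t\ge1$. For $a\in\mathbb R^{(L)}$ write $a\cdot f=\sum_la_lf_l\in Z^\#$.

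*Step 1. For each $a$, the set $a\cdot S$ either is $\{0\}$ or spans an infinite-dimensional space.*

Suppose that its span is finite-dimensional. The common kernel $Z_0$ of its members is then dense in $Z$ by (Z2).

Let $h$ be any linear functional bounded below on $C$, and fix $f\in S$. For small $\varepsilon>0$ we have $2(f+\varepsilon h)\in S$, so $h\in\operatorname{span}S$. Thus $h$ vanishes at each vector $(a_lz)_{l\in L}$ with $z\in Z_0$. By (Z1), $C$ is invariant under translation by these vectors. Since $C$ is $\rho$-closed, it is invariant under translation by $(a_lz)_{l\in L}$ for every $z\in Z$. Each member of $S$, being bounded below on $C$, vanishes on this subspace. Hence $a\cdot S=\{0\}$.

Choose a complement $A$ in $\mathbb R^{(L)}$ of the subspace $\{a:a\cdot S=\{0\}\}$. Then

$$N(f)=\{a\cdot f:a\in A\}\qquad(f\in S).\tag{18}$$

Write $A$ as the union of a nondecreasing sequence of finite-dimensional subspaces $A_m$. For $m,r\ge1$ and $\mathbf f=(f^1,\dots,f^r)\in S^r$, define

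$$T_{\mathbf f}:A_m^r\to Z^\#,\qquad T_{\mathbf f}(a^1,\dots,a^r)=\sum_{i=1}^ra^i\cdot f^i.$$

*Step 2. The set $G_{m,r}$ of those $\mathbf f$ for which $T_{\mathbf f}$ is injective is open and dense in $S^r$.*

Linear independence of finitely many functionals is witnessed by a nonzero determinant of their values. It is therefore an open condition, and $G_{m,r}$ is open.

For density we use the maximal rank argument familiar from the theory of locally linearly dependent operators; compare [2]. Given a nonempty open $O\subset S^r$, choose $\mathbf f\in O$ for which $T_{\mathbf f}$ has the greatest rank. Suppose that $T_{\mathbf f}\mathbf a=0$ for some $\mathbf a\ne0$, say with $a^1\ne0$.

Replacing $f^1$ by another member $f'$ of $S$ gives a tuple $\mathbf f'$ with

$$T_{\mathbf f'}\mathbf a=a^1\cdot f'-a^1\cdot f^1.$$

By Step 1, we can choose $f'$ so that this vector is outside the finite-dimensional range of $T_{\mathbf f}$.

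Let $T_{\mathbf f}\mathbf b_1,\dots,T_{\mathbf f}\mathbf b_d$ be a basis of that range, and put $\mathbf f_\varepsilon=(1-\varepsilon)\mathbf f+\varepsilon\mathbf f'$. For small $\varepsilon>0$ we have $\mathbf f_\varepsilon\in O$, and the vectors

$$T_{\mathbf f_\varepsilon}\mathbf b_1,\ \dots,\ T_{\mathbf f_\varepsilon}\mathbf b_d,\qquad \varepsilon^{-1}T_{\mathbf f_\varepsilon}\mathbf a=T_{\mathbf f'}\mathbf a$$

are linearly independent, since their limits as $\varepsilon\downarrow0$ are. This contradicts maximality of the rank. Hence $\mathbf f\in G_{m,r}$.

*Step 3. Selection of $f$.*

Apply Mycielski's theorem to the sets $G_{m,r}$. By (18), the resulting set $P\subset S$, of cardinality $\mathfrak c$, has the property that the sum of the spaces $N(f)$, $f\in P$, is direct. If each of them contained a nonzero vector of $N$, then $N$ would contain $\mathfrak c$ linearly independent vectors. Since $\dim N<\mathfrak c$, some $f\in P$ satisfies $N(f)\cap N=\{0\}$. QED.
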